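# A short convergence proof for the location of a moving service facility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Puerto and Rodríguez-Chía (1999) extended Weiszfeld's algorithm to the Weber problem in $L^p$, $1\le p\le 2$. We give an elementary, self-contained proof of their convergence theorem, without Sobolev spaces. A regular sequence of iterates converges strongly if $p=1$ or $p=2$. For $1<p<2$ it does so if the demand functions are non collinear or if the sequence has a weak limit. The limit is optimal, provided for $p>1$ that it is not a demand function. An example shows that for $1<p<2$ and collinear demand functions a limit need not exist.

**Key words:** Location, Weber problem, Weiszfeld algorithm, $L^p$ spaces

## 1 Introduction

The Weber problem asks for a point minimizing a weighted sum of distances to given demand points. Its classical solution method is the iteration of Weiszfeld (1937). For sequences that avoid the singularities of the iteration, Kuhn (1973) proves convergence with Euclidean distances, and Brimberg and Love (1993) with $l_p$ distances, $1\le p\le2$. Beck and Sabach (2015) simplify the Euclidean theory. Eckhardt (1980) applies the method to generalized Weber problems in Banach spaces.

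Puerto and Rodríguez-Chía (1999) replace the demand points by trajectories in $L^p$. Their main result, Theorems 5.1 and 5.2 of that paper, says that a regular sequence of iterates converges strongly to an optimal solution in two situations:

1. $p=1$ or $p=2$, and its limit is not a demand function;
2. $1<p<2$, its limit is regular, and the demand functions and the starting function belong to $W^{1,p}$.

Their argument uses the theorem of Brimberg and Love for $p=1$. For $1<p<2$ it uses the invariance of $W^{1,p}$ under the iteration and a compact embedding. The Sobolev hypothesis is retained in Puerto and Rodríguez-Chía (2006).

We prove both statements by a more direct route. One application of Hölder's inequality gives the descent property with a remainder term. The remainders are summable, so the steps tend to zero almost everywhere, and optimality becomes a question about sequences of real numbers. This settles $p=1$ completely. It also settles the second statement if the limit in its hypothesis is understood in norm.

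We do not, however, assume convergence in norm. We prove it for $p=2$, and for $1<p<2$ when the demand functions are non collinear or a weak limit exists. This also repairs a step of the original proof: the compact embedding needs a bound on the iterates in $W^{1,p}$, and such a bound can fail.

Several ingredients are known. Quadratic majorization goes back to Weiszfeld. The treatment of a limit at a demand value adapts Kuhn's observation that non-optimal demand points repel the iterates. That vanishing steps force a connected cluster set is usually credited to Ostrowski (1966). The argument for $p=2$ is the Fejér monotonicity found in Beck and Sabach (2015). Inequality (7) below is a form of the quadratic uniform convexity of $L^p$ (Hanner (1956), Ball et al. (1994)). We know of no earlier source for the first-exit argument in Theorem 5.2 or for the example.

Sections 2 and 3 describe the problem and the algorithm. Section 4 treats descent and optimality. Section 5 contains the convergence theorems and the example, and Section 6 concludes.

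## 2 The model

Let $I$ be a finite interval and $1\le p\le2$. We identify $Y_p=L^p(I,\mathbb R^N)$ with the scalar space $L^p(\Omega)$, where $\Omega=I\times\{1,\dots,N\}$. Its norm is $\|\cdot\|$, integrals are over $\Omega$, and $\langle u,v\rangle=\int uv$. Given a finite set $A\subset Y_p$ of demand functions and weights $\omega_a>0$, the problem is

$$\min_{x\in Y_p}F(x),\qquad F(x)=\sum_{a\in A}\omega_a\|x-a\|.$$

We call $A$ *non collinear* if no line of $Y_p$ contains it. We write

$$A(\xi)=\{a(\xi):a\in A\},\qquad M=\max_{a,b\in A}|a-b|\in Y_p,\qquad J(s)=|s|^{p-1}\operatorname{sgn}s,$$

with $J(0)=0$. The function $F$ is convex. For $p>1$ and $x\notin A$ its Gateaux derivative is $\nabla F(x)=\sum_a\omega_a\|x-a\|^{1-p}J(x-a)$.

If $u,v\in Y_p$ and $u\ne0$ a.e., Hölder's inequality applied to $|v|^p=(|u|^{p-2}v^2)^{p/2}(|u|^p)^{1-p/2}$ gives

$$\int|u|^{p-2}v^2\ \ge\ \|u\|^{p-2}\|v\|^2. \tag{1}$$

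For $p=2$ we read $|u|^0$ as $1$, and (1) is an identity for every $u$.

## 3 Weiszfeld's dynamic algorithm

From a starting function $x^0\in Y_p$, the algorithm computes

$$\lambda_a^q=\omega_a\|x^q-a\|^{1-p},\qquad c_a^q=\lambda_a^q|x^q-a|^{p-2},\qquad D^q=\sum_ac_a^q,$$

and sets $x^{q+1}=\sum_ac_a^qa/D^q$. Equivalently,

$$\sum_ac_a^q\,(x^{q+1}-a)=0. \tag{2}$$

**Definition 3.1.** *For $p<2$, a function $x$ is regular if $x(\xi)\notin A(\xi)$ a.e. For $p=2$, it is regular if $x\notin A$. A sequence is regular if all its terms are.*

This is the notion used by Puerto and Rodríguez-Chía (1999). From now on $\{x^q\}$ is a regular sequence of iterates, and for $p<2$ we discard the null set where some iterate meets a demand function.

For $q\ge1$, $x^q(\xi)$ lies in the convex hull of $A(\xi)$, so

$$|x^q-a|\le M\qquad(a\in A). \tag{3}$$

For $\lambda\in\mathbb R^A$ put $f_\lambda(s)=\sum_a\lambda_aJ(s-a(\xi))$, leaving the dependence on $\xi$ implicit. With $d^q=x^q-x^{q+1}$, equation (2) says that

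$$g^q:=f_{\lambda^q}(x^q)=D^qd^q. \tag{4}$$

For $p>1$ we have $g^q=\nabla F(x^q)$.

## 4 Properties of the algorithm

**Proposition 4.1. (Descent with remainder)** *For every $q$,*

$$\int D^q(d^q)^2\le2\big(F(x^q)-F(x^{q+1})\big). \tag{5}$$

*Proof:* By (2),

$$\sum_ac_a^q(x^q-a)^2=\sum_ac_a^q(x^{q+1}-a)^2+D^q(d^q)^2 .$$

The left side has integral $F(x^q)$. By (1),

$$\int c_a^q(x^{q+1}-a)^2\ \ge\ \omega_a\frac{\|x^{q+1}-a\|^2}{\|x^q-a\|}\ \ge\ \omega_a\big(2\|x^{q+1}-a\|-\|x^q-a\|\big).$$

Summing over $a$ gives (5). □

**Corollary 4.1.** *We have $\|d^q\|\to0$, and almost every $\xi$ has the following properties.*

a) *$d^q(\xi)\to0$.*

b) *If $x^q(\xi)\to s\notin A(\xi)$ and $\lambda^q\to\lambda\in\mathbb R^A$ along a subsequence, then $f_\lambda(s)=0$.*

*Proof:* By (5), $\sum_qD^q(d^q)^2$ is integrable, so $D^q(d^q)^2\to0$ a.e. By (3), $\inf_qD^q(\xi)>0$. This gives a), and dominated convergence gives $\|d^q\|\to0$. Along the subsequence in b), $D^q(\xi)$ is bounded, so (4) gives $f_\lambda(s)=\lim D^q(\xi)d^q(\xi)=0$. □

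**Proposition 4.2. (Optimality)** *Suppose that $p=1$, or that $1<p\le2$ and $x^q\to x^*\notin A$ strongly. Then $\{x^q\}$ converges a.e. and strongly to an optimal solution.*

*Proof:* In both cases $\lambda^q$ tends to a vector $\lambda$ with positive entries. For $p=1$ we even have $\lambda^q_a=\omega_a$ for all $q$. Fix $\xi$ as in Corollary 4.1 and evaluate all functions there.

Suppose that the bounded real sequence $x^q$ does not converge. By a), its cluster points fill an interval. By b), $f_\lambda$ vanishes on an open subinterval $U$. For $p>1$ this is impossible, because $f_\lambda$ is strictly increasing. For $p=1$ some iterate enters $U$ and, by (4), never moves again, which is also impossible. Hence $x^q\to s$ for some $s$.

Let $A_0=\{a:a(\xi)=s\}$, which may be empty. For infinitely many $q$ we have $|x^{q+1}-s|\le|x^q-s|$. For these $q$, (2) gives

$$\Big|\sum_{a\notin A_0}c_a^q(x^{q+1}-a)\Big|=|x^{q+1}-s|\sum_{a\in A_0}c_a^q\le|x^q-s|^{p-1}\sum_{a\in A_0}\lambda_a^q .$$

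The left side tends to $|f_\lambda(s)|$.

If $p>1$, it follows that $f_\lambda(s)=0$. Since $s=x^*(\xi)$ a.e., we obtain $\nabla F(x^*)=0$.

If $p=1$, it follows that $|f_\lambda(s)|\le\sum_{a\in A_0}\omega_a$. This says that $0$ is a subgradient of $\sum_a\omega_a|\cdot-a(\xi)|$ at $s$. Thus the pointwise limit minimizes the integrand of $F$ a.e., and the convergence is strong by (3) and dominated convergence. □

## 5 The convergence of the algorithm

### 5.1 Case $p=1$ and $p=2$

**Theorem 5.1.** *For $p=1$, every regular sequence of iterates converges strongly to an optimal solution. For $p=2$, every such sequence converges strongly, and its limit is optimal if it is not a demand function.*

*Proof:* By Proposition 4.2, only convergence for $p=2$ remains. In this case the $c_a^q$ and $D^q$ are numbers, so the iterates with $q\ge1$ lie in the convex hull of $A$, which is compact. Let $y$ be a cluster point. By descent, $F(y)\le F(x^{q+1})$ for all $q$. Using (4), convexity and (5),

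$$\begin{aligned}D^q\big(\|x^q-y\|^2-\|x^{q+1}-y\|^2\big)&=2\langle g^q,x^q-y\rangle-D^q\|d^q\|^2\\&\ge2\big(F(x^{q+1})-F(y)\big)\ge0 .\end{aligned}$$

So $\|x^q-y\|$ is nonincreasing, and therefore tends to $0$. □

### 5.2 Case $p\in(1,2)$

Let $L$ be the line through two distinct demand functions $b$ and $b'$. Two such functions exist because $x^1$ is regular. We first check that $F$ grows quadratically away from $L\cup A$. In the next two proofs, $C$ denotes constants depending only on $p$, $A$, the weights and $\varepsilon$.

**Lemma 5.1.** *If $x$ and $y$ are iterates of index at least $1$ and $\operatorname{dist}(x,L\cup A)\ge\varepsilon>0$, then*

$$\|y-x\|^2\le CB,\qquad\text{where } B=F(y)-F(x)-\langle\nabla F(x),y-x\rangle. \tag{6}$$

*Proof:* Let $u,v$ be unit vectors with $u\neq0$ a.e. Taylor's formula with integral remainder and (1) give

$$\begin{aligned}1-\langle J(u),v\rangle&=\int\Big(\frac{|v|^p-|u|^p}{p}-J(u)(v-u)\Big)\\&\ge\frac{p-1}2\int(|u|+|v|)^{p-2}(v-u)^2\ \ge\ \frac{p-1}4\|v-u\|^2.\end{aligned} \tag{7}$$

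Put $u_a=(x-a)/\|x-a\|$ and $v_a=(y-a)/\|y-a\|$. Then $B=\sum_a\omega_a\|y-a\|\big(1-\langle J(u_a),v_a\rangle\big)$. By (7) and (3), the vectors

$$e_a=\|y-a\|(v_a-u_a)=y-x-t_a(x-a),\qquad t_a=\frac{\|y-a\|}{\|x-a\|}-1,$$

have norm at most $C\sqrt B$. Now

$$e_{b'}-e_b=(t_b-t_{b'})(x-b)+t_{b'}(b'-b).$$

Since $\operatorname{dist}(x,L)\ge\varepsilon$, this gives first $|t_b-t_{b'}|\le C\sqrt B$ and then $|t_{b'}|\le C\sqrt B$. Hence $y-x=e_{b'}+t_{b'}(x-b')$ has norm at most $C\sqrt B$. □

**Theorem 5.2.** *Let $1<p<2$ and let $\{x^q\}$ be a regular sequence of iterates. Suppose that $A$ is non collinear, or that the sequence has a weak limit. Then the sequence converges strongly, and its limit is optimal if it is not a demand function.*

*Proof:* By Proposition 4.2 it suffices to prove strong convergence. Suppose that it fails. We claim that

$$\operatorname{dist}(x^q,L\cup A)\to0. \tag{8}$$

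Otherwise this distance is at least some $\varepsilon>0$ for all $q$ in an infinite set $Q$ of positive integers. The sequence is not Cauchy. Hence, for every sufficiently small $\delta\in(0,\varepsilon/2)$ and every $q\in Q$, there is a first index $r=r(q)>q$ with $\|x^r-x^q\|>\delta$. For $q\le j<r$ we have $\varepsilon/2\le\|x^j-a\|\le\|M\|$, and so

$$1/C\le\lambda_a^j\le C,\qquad|\lambda_a^j-\lambda_a^q|\le C\delta. \tag{9}$$

We show that, at every $\xi$ as in Corollary 4.1,

$$\limsup_{q\in Q}\ g^q\,(x^q-x^{r})\le C\delta^{p/(p-1)}M^p. \tag{10}$$

Take a subsequence realizing the upper limit along which $x^q(\xi)\to s$, $x^r(\xi)\to s'$ and $\lambda^q\to\lambda$. The upper limit is $f_\lambda(s)(s-s')$. By Corollary 4.1 b) it is zero unless $s'\ne s$ and $s=a(\xi)$ for some $a\in A$. Assume this is the case.

Let $z\notin A(\xi)$ lie strictly between $s$ and $s'$. The steps tend to zero, so there are indices $j=j(q)\in[q,r)$ with $x^j(\xi)\to z$. Along a further subsequence $\lambda^j\to\mu$, and $f_\mu(z)=0$ by Corollary 4.1 b). Thus (9) gives

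$$|f_\lambda(z)|=|f_\lambda(z)-f_\mu(z)|\le C\delta M^{p-1}.$$

By continuity the same bound holds at $s$ and $s'$. Every term of $f_\lambda$ is increasing and $s=a(\xi)$, so

$$\lambda_a|s'-s|^{p-1}\le|f_\lambda(s')-f_\lambda(s)|\le C\delta M^{p-1}.$$

Therefore $|s'-s|\le C\delta^{1/(p-1)}M$. Multiplying by the bound on $|f_\lambda(s)|$ proves (10).

Since $F(x^r)\le F(x^q)$, Lemma 5.1 gives $\delta^2\le C\langle g^q,x^q-x^r\rangle$. The integrand is bounded by $CM^p$, so Fatou's lemma and (10) yield

$$\delta^2\le C\delta^{p/(p-1)}.$$

This is false for small $\delta$, because $p/(p-1)>2$. The claim (8) follows.

By (3) and (8), the sequence is relatively compact, and its strong cluster points lie in $L\cup A$. If a weak limit exists, every cluster point equals it, so the sequence converges strongly. If $A$ is non collinear, apply (8) to two different lines through the same demand function. All cluster points then lie in the finite set $A$, and $\|d^q\|\to0$ forces convergence. In both cases we have a contradiction. □

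A regular function is not a demand function. Moreover, by (3), a limit in norm or almost everywhere is also a weak limit. Hence Theorems 5.1 and 5.2 contain both statements quoted in the Introduction, and no Sobolev hypothesis is needed.

The following example is not used in the proofs. It shows that for collinear $A$ the existence of a limit, which the second statement presupposes, cannot be derived from the other hypotheses, even if all cluster points are regular.

**Example.** Take $1<p<2$, $N=1$, $I=(0,1)$, and the constant demand functions $0$ and $1$ with equal weights. Put $\alpha=2-p$, $\sigma(z)=1/(1+e^{-z})$ and $\theta(s)=2+\sin\log s$. Choose an increasing $C^1$ function $z$ on $I$ with $z(1/2)=0$ and

$$z(1/s)=-\alpha^{-s},\qquad z\big(1-\theta(s)/s\big)=\alpha^{-s}\qquad\text{for large }s.$$

This is possible because $(\theta(s)/s)'\le-(2-\sqrt2)/s^2$. Near the endpoints $z'=O(s^2|z|)$, while $\sigma'(z)\le e^{-|z|}$. So $x^0=\sigma(z)$ is Lipschitz and belongs to $W^{1,p}$.

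Equation (2) gives $x^q=\sigma(\alpha^qz+\beta_q)$, where

$$\beta_0=0,\qquad\beta_{q+1}=\alpha\beta_q+(1-\alpha)\log\frac{\|x^q\|}{\|1-x^q\|}.$$

In particular the sequence is regular. Put $y_q=\sigma(\beta_q)$. From $y_q/2\le\|x^q\|\le1$ and $(1-y_q)/2\le\|1-x^q\|\le1$ we get

$$-2\le\beta_{q+1}\le\beta_q+2\ \text{ if }\beta_q\ge0,\qquad\beta_q-2\le\beta_{q+1}\le2\ \text{ if }\beta_q\le0. \tag{11}$$

Thus $|\beta_q|\le2q$.

Consider the three sets where $\alpha^qz\ge\alpha^{-\sqrt q}$, where $\alpha^qz\le-\alpha^{-\sqrt q}$, and where $|\alpha^qz|\le\alpha^{\sqrt q}$. Up to $o(1/q)$, their measures are $\theta(q)/q$, $1/q$ and $\kappa_q=1-(1+\theta(q))/q$. On them $x^q$ equals $1$, $0$ and $y_q$ respectively, uniformly up to $o(1/q)$. Hence $\|x^q-y_q\|\to0$ and

$$\beta_{q+1}-\beta_q=\frac{p-1}p\log\frac{q\kappa_q+(\theta(q)+o(1))\,y_q^{-p}}{q\kappa_q+(1+o(1))\,(1-y_q)^{-p}}. \tag{12}$$

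Since $1\le\theta\le3$, for large $q$ this is negative when $\beta_q\ge2$ and positive when $\beta_q\le-2$. With (11), it follows that eventually $|\beta_{q+1}|\le\max\{|\beta_q|,4\}$. So $\beta_q$ is bounded. Every weak cluster point of $\{x^q\}$ is therefore a constant in $(0,1)$, and is regular.

If $y_q\to y$, then (12) becomes

$$\beta_{q+1}-\beta_q=\frac{p-1}{pq}\big(\theta(q)y^{-p}-(1-y)^{-p}+o(1)\big).$$

The sum over $n\le q<e^\pi n$ equals $C_1+C_2\cos\log n+o(1)$, with constants $C_1$ and $C_2>0$. It does not tend to zero, which contradicts the convergence of $\beta_q$. Hence $\{x^q\}$ has no weak limit.

Finally, every $x^q$ has boundary values $0$ and $1$, so no subsequence converges uniformly to a constant. The iterates are therefore unbounded in $W^{1,p}$.

## 6 Conclusions

Keeping the remainder in the descent inequality reduces the study of regular sequences to arguments on the real line. For $1\le p\le2$, one such argument shows that a strong limit outside $A$ is optimal. Strong convergence always holds for $p=1$ and $p=2$. For $1<p<2$ it holds when $A$ is non collinear or a weak limit exists, and the example shows that this proviso cannot be omitted. Smoothness of the trajectories is never needed.
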